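# A Short Analysis of the Bayesian Stopping Rule for Simulation in Belief Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

A simulation algorithm for a belief network estimates a probability $\phi$ by the fraction $\mu$ of successes in $N$ random trials. The main theorem of Dagum and Horvitz states that, once $N>7\epsilon^{-2}\mu^{-1}\ln(4/\delta)$, the beta posterior places $\phi$ within a factor $1+\epsilon$ of $\mu$ with probability greater than $1-\delta$. We prove this theorem by differentiating the failure probability with respect to $\epsilon$. One chain of inequalities treats both tails, and it uses only the formula for the density and elementary calculus. The proof replaces $\ln(4/\delta)$ by $\ln(1/\delta)$ and lowers the constant 7 to $5.177\ldots$, which is best possible. With one additional term, it also accounts for the choice of beta prior.

## 1 Introduction

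Belief networks encode the probabilistic models used in many diagnostic systems. When a network is too large for exact inference, a method such as logic sampling [Henrion, 1988] reduces a query to the estimation of the mean $\phi$ of a Bernoulli process. The number of trials needed for a given relative error grows like $1/\phi$, so it cannot be fixed in advance without some knowledge of the answer.

Dagum and Horvitz removed this circularity with a rule that refers only to the observed fraction of successes $\mu$ [Dagum and Horvitz, 1993, Theorem 6.1]. For $0<\epsilon,\delta\le1$, their theorem permits the simulation to stop as soon as

$$N>\frac{7}{\epsilon^2\mu}\ln\frac4\delta. \tag{1}$$

Their running-time bounds for particular inference algorithms all rest on this theorem.

We give a short, self-contained proof of it. Section 2 fixes the setting, and Section 3 compares the available proofs. The new proof is in Section 4.2. The remaining sections and the Appendix contain extensions on which it does not depend.

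## 2 Monte Carlo Estimates and Beta Posteriors

Suppose that $N$ trials have produced $s=\mu N$ successes. The likelihood of the value $\phi=x$ is proportional to $x^s(1-x)^{N-s}$, whether $N$ was fixed in advance or chosen by a stopping rule. Dagum and Horvitz adopt the beta prior proportional to $1/(x(1-x))$. For $0<\mu<1$, the posterior density is then

$$\beta(x|\mu,N)=B\,x^{s-1}(1-x)^{N-s-1},\qquad 0<x<1, \tag{2}$$

where $B$ is a normalizing constant whose value we never need.

We allow $N$ and $s$ to be real. Equation 2 then describes every beta distribution. It therefore covers every beta prior, provided that the parameters of the prior are counted among the successes and failures. Section 4.3 treats the case in which they are not.

For a tolerance $t\ge0$, the posterior *failure probability* is

$$D(t)=\Pr\left[\phi<\frac{\mu}{1+t}\ \text{ or }\ \phi>\mu(1+t)\right].$$

The following is the criterion of [Dagum and Horvitz, 1993, Equation 9].

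**Definition 2.1** *The estimate $\mu$ is an $(\epsilon,\delta)$-estimate if $D(\epsilon)<\delta$.*

## 3 Earlier Analyses of Convergence

The original proof bounds the upper tail of Equation 2 by a Riemann sum. It compares each term with the density at an intermediate point, estimates the logarithms of the ratios, and sums a series. It disposes of the lower tail by asserting that, for $\mu\le\frac12$, the upper tail is at least as large. That step needs repair: for $\mu=\frac12$ and $\epsilon=1$, the upper tail is empty and the lower tail is not.

The simplest complete route that we know in the literature passes through an inequality of Dümbgen [Dümbgen, 1998, Proposition 2.1]. It bounds the tail beyond $x$, on either side of $\mu$, by $e^{-NK(\mu,x)}$, where

$$K(\mu,x)=\mu\ln\frac\mu x+(1-\mu)\ln\frac{1-\mu}{1-x}.$$

With the proof of that inequality included (see [Dümbgen and Wellner, 2014]), this route has five steps:

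1. Represent the beta variable through two independent gamma variables.
2. Apply the exponential Markov inequality, and evaluate the gamma moment generating functions.
3. Optimize the free parameter.
4. Obtain the other tail by reflection.
5. Bound $K$ from below at $\mu/(1+\epsilon)$ and at $\mu(1+\epsilon)$, and add the two tails.

A recent relative-error bound for the lower tail also begins with the first two steps [Tran et al., 2026, Lemma 1]. Finer beta inequalities require further analysis [Marchal and Arbel, 2017, Skorski, 2021, Henzi and Dümbgen, 2023].

Our ingredients come from another line of work. Equation 5 below is the classical formula for the Stein kernel of the beta distribution, and identities of this kind go back to de Moivre [Diaconis and Zabell, 1991]. The bound that it gives on a single tail in terms of the density is an inequality of Segura [Segura, 2016]; see also [Henzi and Dümbgen, 2023, Equation 1]. Nourdin and Viens derive concentration from a linear bound on a Stein kernel [Nourdin and Viens, 2009]. Closest in method is Saumard, who builds on [Bobkov et al., 2001] to show that an exponentially weighted truncated mean is monotone [Saumard, 2018]. That argument yields one-sided bounds with a prefactor involving the mean absolute deviation, which must then be estimated.

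Our contribution is to apply the monotonicity argument to the two-sided probability $D$ itself, as a function of the relative tolerance. None of the five steps above is then needed, and no prefactor arises. We know of no earlier proof arranged in this way.

## 4 Direct Analysis of Convergence

### 4.1 Overview

As the tolerance grows, each endpoint of the interval $[\mu/(1+t),\,\mu(1+t)]$ moves at a speed proportional to its position. If $p$ is the posterior density, an endpoint $x$ therefore removes failure probability at a rate proportional to $xp(x)$. For a beta density, $xp(x)$ is at least $N|x-\mu|$ times the mass beyond $x$. Thus $D$ decays exponentially, with an exponent governed by

$$h(t)=\int_0^t\frac{u\,du}{(1+u)^2}=\ln(1+t)-\frac t{1+t}.$$

### 4.2 The Stopping Rule

**Theorem 4.1** *Let $\phi$ have density $\beta(x|\mu,N)$, where $N>0$ and $0<\mu<1$. For every $t\ge0$,*

$$D(t)\le e^{-\mu Nh(t)}. \tag{3}$$

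*In particular, for $0<\epsilon,\delta\le1$, $\mu$ is an $(\epsilon,\delta)$-estimate whenever*

$$N>\frac6{\epsilon^2\mu}\ln\frac1\delta, \tag{4}$$

*and hence whenever Equation 1 holds.*

PROOF Let $p$ be the density, extended by zero outside $(0,1)$. On $(0,1)$, the function $x(1-x)p(x)$ equals $Bx^s(1-x)^{N-s}$. It tends to zero at both ends, and

$$\frac d{dx}\big[x(1-x)p(x)\big]=N(\mu-x)\,p(x). \tag{5}$$

Put $a=\mu/(1+t)$ and $b=\mu(1+t)$, so that $D(t)=1-\int_a^bp(x)\,dx$. Every point outside $[a,b]$ is at distance at least $\mu t/(1+t)$ from $\mu$. Hence, for all $t>0$ except the one value at which $b=1$,

$$\begin{aligned}
-(1+t)D'(t)&=a\,p(a)+b\,p(b)\\
&\ge a(1-a)\,p(a)+b(1-b)\,p(b)\\
&=\int_{x\notin[a,b]}N|x-\mu|\,p(x)\,dx\qquad\text{(by Equation 5)}\\
&\ge\frac{\mu Nt}{1+t}\,D(t).
\end{aligned} \tag{6}$$

The continuous function $D(t)e^{\mu Nh(t)}$ is therefore nonincreasing. It equals 1 at $t=0$, which proves Equation 3. Finally, for $0<\epsilon\le1$,

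$$h(\epsilon)=\epsilon^2\int_0^1\frac{v\,dv}{(1+\epsilon v)^2}\ \ge\ \epsilon^2h(1)=\left(\ln2-\tfrac12\right)\epsilon^2>\frac{\epsilon^2}6, \tag{7}$$

so Equation 4 gives $D(\epsilon)<\delta$. □

REMARK By Equation 7, the constant 6 may be replaced by $1/h(1)=5.177\ldots$. Part I of the Appendix shows that no smaller constant is valid.

### 4.3 Choice of the Beta Prior

Now let the prior be proportional to $x^{\alpha-1}(1-x)^{\gamma-1}$, with $\alpha,\gamma\ge0$, and let $\mu$ and $N$ refer to the observed trials alone. The prior of Section 2, the Jeffreys prior, and the uniform prior have $\alpha=\gamma=0$, $\frac12$, and $1$, respectively.

**Theorem 4.2** *Let $0<\mu\le1$, and suppose that the posterior exists, that is, $N-s+\gamma>0$. With $\kappa=\max(\alpha,\gamma)$, for every $t\ge0$,*

$$D(t)\le(1+t)^\kappa e^{-\mu Nh(t)}.$$

*In particular, if $\kappa\le2$, then Equation 1 implies that $\mu$ is an $(\epsilon,\delta)$-estimate.*

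PROOF The posterior density $p$ is proportional to $x^{s+\alpha-1}(1-x)^{N-s+\gamma-1}$, and $x(1-x)p(x)$ still tends to zero at both ends. In Equation 5, the factor $N(\mu-x)$ gains the term $\alpha(1-x)-\gamma x$, whose absolute value is at most $\kappa$. Equation 6 becomes

$$-(1+t)D'(t)\ \ge\int_{x\notin[a,b]}\big(N|x-\mu|-\kappa\big)\,p(x)\,dx\ \ge\left(\frac{\mu Nt}{1+t}-\kappa\right)D(t).$$

Hence $D(t)(1+t)^{-\kappa}e^{\mu Nh(t)}$ is nonincreasing, and it equals 1 at $t=0$. If $\kappa\le2$, then Equations 1 and 7 give $D(\epsilon)\le4e^{-\mu N\epsilon^2/6}<\delta$. □

When only observed trials are counted, some restriction on the prior is necessary. If we fix $\gamma$ and data with $\mu<\frac12$, and let $\alpha\to\infty$, then the posterior concentrates at 1 and $D(\epsilon)\to1$.

## 5 Analysis of Run Time

Theorem 4.1 concerns posterior probability. One may also fix $\phi$ and ask for a guarantee under the law $\mathbf P$ of the trials. Such guarantees are known [Dagum et al., 2000, Huber, 2013], and the exponent $h$ already appears in that setting [Chen, 2019, Theorem 8]. We show that a guarantee of this kind follows from Section 4, together with the run-time bound of [Dagum and Horvitz, 1993, Corollary 6.2].

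**Corollary 5.1** *Fix $0<\phi\le1$, and stop at the first $N$ that satisfies Equation 1. With $\mathbf P$-probability at least $1-\delta$, both*

$$\frac\phi{1+\epsilon}\le\mu\le\phi(1+\epsilon)\qquad\text{and}\qquad N\le\frac{14}{\epsilon^2\phi}\ln\frac4\delta.$$

PROOF Let $A=7\epsilon^{-2}\ln(4/\delta)$, and note that $A>9$. The rule stops at success number $s=\lfloor A\rfloor+1$.

Take independent uniform variables $U_1,U_2,\ldots$ on $(0,1)$, and let trial $i$ succeed when $U_i\le\phi$. For $n\ge s$, let $V_n$ be the $s$th smallest of $U_1,\ldots,U_n$. Its density is proportional to $x^{s-1}(1-x)^{n-s}$, and $N\le n$ if and only if $V_n\le\phi$. Fix $t>0$.

First let $n$ be the least integer greater than $s(1+t)/\phi$. The event $\mu<\phi/(1+t)$ is the event $N\ge n$, which implies $V_{n-1}>\phi>(1+t)s/n$. Since $V_{n-1}$ has density $\beta(x|s/n,n)$, Theorem 4.1 gives

$$\mathbf P[\mu<\phi/(1+t)]\le e^{-sh(t)}. \tag{8}$$

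Next let $n$ be the greatest integer less than $s/((1+t)\phi)$. The event $\mu>\phi(1+t)$ is the event $N\le n$. It is empty if $n<s$, and otherwise it implies $V_n\le\phi<(s/n)/(1+t)$. Theorem 4.2, with $\alpha=0$ and $\gamma=1$, gives

$$\mathbf P[\mu>\phi(1+t)]\le(1+t)e^{-sh(t)}. \tag{9}$$

Taking $t=\epsilon$ in Equations 8 and 9, we find that the first conclusion fails with probability at most $3e^{-A\epsilon^2/7}=3\delta/4$.

Since $1.8s\le1.8(A+1)<2A$, the event $N>2A/\phi$ implies $\mu<\phi/1.8$. We have $h(0.8)=0.1433\ldots>\frac17$. By Equation 8, the second conclusion therefore fails with probability at most $e^{-A/7}\le\delta/4$. □

## 6 Summary and Conclusions

The stopping rule of Dagum and Horvitz follows from one differential inequality for the failure probability, Equation 6. The proof needs no auxiliary random variables, generating functions, or optimization, and it does not separate the tails. It gives the best leading constant for the range $0<\epsilon,\delta\le1$. The same inequality shows that the original threshold is valid for every beta prior with parameters at most 2, and it yields the original run-time bound for every fixed $\phi>0$.

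# Appendix

## Part I: Sharpness of the Error Analysis

We show that $h(\epsilon)$ is the largest exponent that is valid for all $\mu$.

**Theorem A.1** *Fix a prior as in Section 4.3, a tolerance $\epsilon>0$, and $c>h(\epsilon)$. For each sufficiently small $\mu>0$, we have $D(\epsilon)\ge e^{-c\mu N}$ for all sufficiently large $N$.*

PROOF Let $a=\mu/(1+\epsilon)$ and $\ell(x)=x^\mu(1-x)^{1-\mu}$. The function $\ell$ increases on $(0,\mu)$ and has its maximum at $\mu$. As $\mu\to0$,

$$\frac1\mu\ln\frac{\ell(\mu)}{\ell(a)}=\ln(1+\epsilon)-\frac{1-\mu}\mu\ln\left(1+\frac{\mu\epsilon}{(1+\epsilon)(1-\mu)}\right)\longrightarrow h(\epsilon).$$

For small $\mu$, continuity therefore provides $y\in(0,a)$ with $\rho=\ell(y)/\ell(\mu)>e^{-c\mu}$.

Let $\nu$ be the finite measure with density $\ell(x)x^{\alpha-1}(1-x)^{\gamma-1}$ on $(0,1)$. The posterior is proportional to $\ell^{N-1}d\nu$. For $N\ge1$, it follows that

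$$D(\epsilon)\ge\rho^{N-1}\,\frac{\nu((y,a))}{\nu((0,1))},$$

and the right side exceeds $e^{-c\mu N}$ for large $N$. □

Consider any rule $\mu N>C\epsilon^{-2}\ln(M/\delta)$ with $0<C<1/h(1)$, where $M>0$ may depend on $\mu$. Choose $\epsilon=1$, a number $c$ with $h(1)<c<1/C$, a small rational $\mu$, and $\delta=\frac12e^{-c\mu N}$. For large integers $N$ with $\mu N$ integral, the rule is satisfied, yet $D(1)>\delta$. No such rule is valid.

## Part II: Priors Outside the Beta Family

**Theorem A.2** *Let $\phi$ have a prior density $w$ that is bounded by a constant $\pi$. Let $p_1$ be the posterior density under the uniform prior, and let $k^{-1}=\int_0^1w(x)p_1(x)\,dx$. For $0<\epsilon,\delta\le1$ and $\mu>0$, if*

$$N>\frac6{\epsilon^2\mu}\ln\frac{2k\pi}\delta,$$

*then $\mu$ is an $(\epsilon,\delta)$-estimate.*

PROOF The posterior density is $kwp_1\le k\pi p_1$. Theorem 4.2 with $\kappa=1$, together with Equation 7, gives $D(\epsilon)\le2k\pi e^{-\mu N\epsilon^2/6}<\delta$. □

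The corresponding statement in [Dagum and Horvitz, 1993, Theorem 9.1] has leading constant 4, which cannot be retained. For the uniform prior, $\epsilon=1$, and $N\ge2$, its hypothesis follows from $\mu N>4\ln(8/(\mu\delta))$. Part I shows that this condition is insufficient.

## References

[Bobkov et al., 2001] Bobkov, S., Götze, F., and Houdré, C. (2001). On Gaussian and Bernoulli covariance representations. *Bernoulli*, 7:439–451.

[Chen, 2019] Chen, X. (2019). Probability estimation with truncated inverse binomial sampling. arXiv:1908.06907.

[Dagum and Horvitz, 1993] Dagum, P. and Horvitz, E. (1993). A Bayesian analysis of simulation algorithms for inference in belief networks. *Networks*, 23(5):499–516.

[Dagum et al., 2000] Dagum, P., Karp, R., Luby, M., and Ross, S. (2000). An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29:1484–1496.

[Diaconis and Zabell, 1991] Diaconis, P. and Zabell, S. (1991). Closed form summation for classical distributions: Variations on a theme of de Moivre. *Statistical Science*, 6:284–302.

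[Dümbgen, 1998] Dümbgen, L. (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. *The Annals of Statistics*, 26:288–314.

[Dümbgen and Wellner, 2014] Dümbgen, L. and Wellner, J. (2014). A new approach to tests and confidence bands for distribution functions. arXiv:1402.2918.

[Henrion, 1988] Henrion, M. (1988). Propagating uncertainty in Bayesian networks by probabilistic logic sampling. In *Uncertainty in Artificial Intelligence 2*, pages 149–163. North-Holland.

[Henzi and Dümbgen, 2023] Henzi, A. and Dümbgen, L. (2023). Various new inequalities for beta distributions. arXiv:2202.06718, version 9.

[Huber, 2013] Huber, M. (2013). An unbiased estimate for the mean of a {0,1} random variable with relative error distribution independent of the mean. arXiv:1309.5413.

[Marchal and Arbel, 2017] Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22(54):1–14.

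[Nourdin and Viens, 2009] Nourdin, I. and Viens, F. (2009). Density formula and concentration inequalities with Malliavin calculus. *Electronic Journal of Probability*, 14:2287–2309.

[Saumard, 2018] Saumard, A. (2018). Weighted Poincaré inequalities, concentration inequalities and tail bounds related to Stein kernels in dimension one. arXiv:1804.03926.

[Segura, 2016] Segura, J. (2016). Sharp bounds for cumulative distribution functions. *Journal of Mathematical Analysis and Applications*, 436:748–763. arXiv:1506.03740.

[Skorski, 2021] Skorski, M. (2021). Bernstein-type bounds for beta distribution. arXiv:2101.02094.

[Tran et al., 2026] Tran, H., Ramirez, J., Wang, J., Bocchinfuso, A., Stanley, C., and Laiu, M. P. (2026). An exponential mechanism based on quadratic approximations for fine-tuning machine learning models with privacy guarantees. arXiv:2605.20521.
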